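\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Wto}{\overset{W_2}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\begin{document}

\title{Approximate Message Passing for Multi-Layer Estimation with Deterministic and Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the input and the hidden features of a multi-layer network with known weights. Xu, Hou, Liang and Mondelli established a state evolution for their algorithm ML-RI-GAMP when the weight matrices are independent and rotationally invariant. We replace both assumptions by one deterministic condition: in certain products of the weights, the fourth powers of the entries sum to $o(n)$. This condition is necessary and sufficient for the same state evolution to hold in all centered problems with side information. It is met by explicit deterministic weights with arbitrary bounded spectra, and our theorem contains the rotationally invariant one. Activations and denoisers may be discontinuous. When the layers are dependent, the state evolution can fail at the first iteration even though each matrix is rotationally invariant. We restore it with an Onsager correction built from the joint free cumulants of the weights.
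\end{abstract}

\section{Introduction}

We study estimation in the $L$-layer network
\begin{equation}\label{model}
\bs g^\ell=\bs A_\ell\bs x^\ell,\qquad \bs x^{\ell+1}=q^\ell(\bs g^\ell,\bs\epsilon^{\ell+1}),\qquad \ell\in[L].
\end{equation}
The weights $\bs A_\ell\in\R^{n_{\ell+1}\times n_\ell}$ and the componentwise activations $q^\ell$ are known, while the signal $\bs x^1$ and the noise vectors $\bs\epsilon^{\ell+1}$ are not. One observes $\bs y=\bs x^{L+1}$ and wants to recover $\bs x^1,\dots,\bs x^L$. This is the problem of inverting a deep generative model \cite{bora}. In that application the weights are fixed matrices that were trained together, so it matters which of their properties an analysis really needs.

Approximate message passing (AMP) algorithms \cite{dmm,bm} come with a deterministic recursion, the state evolution, that gives their exact high-dimensional error. Multi-layer versions are available for Gaussian weights \cite{manoel,gb} and for rotationally invariant weights \cite{pandit,xu}. Our starting point is Theorem~1 of Xu, Hou, Liang and Mondelli \cite{xu}, which builds on \cite{fan,vkm}. It gives the state evolution of the algorithm ML-RI-GAMP when the $2L$ matrices of singular vectors are independent and Haar distributed. Later work on rotationally invariant designs includes finite-sample bounds \cite{cr}, a unified derivation of the algorithms \cite{lm} and spectral initialization \cite{zjvm}.

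For a single matrix, the Haar assumption has been relaxed. Dudeja, Lu and Sen \cite{dls,dsl} keep only random signs, and Wang, Zhong and Fan \cite{wzf} keep random signed permutations. Closest to this paper, Gorini, Jones, Kunisky and Pesenti \cite{gjkp} treat a deterministic symmetric matrix, after projecting out the all-ones vector, with polynomial non-linearities. These works give sufficient conditions, which require entries of size at most $n^{-1/2+\varepsilon}$ in the matrix or in expressions formed from it. They do not say how different layers must be related.

In this paper, we characterize the weights for which the state evolution of \cite{xu} is valid (Theorem~\ref{thm:main}). The criterion involves no randomness, no independence between layers and no rate of delocalization. We verify it for Haar weights and for explicit deterministic networks of any fixed depth with prescribed spectra. We then go beyond this class. For dependent layers, such as layers that share singular vectors, we give a corrected algorithm and its state evolution (Theorem~\ref{thm:dep}). Both results follow from a general recursion (Theorem~\ref{thm:gen}) that also allows tied weights.

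Since the weights may carry no randomness, the conditioning technique of \cite{fan,vkm,xu} is unavailable. We expand the iterates in the Wiener chaos of the signal and the noise instead. Several ingredients have precedents. The reduction to trace-free matrices and divergence-free functions is a multi-matrix form of an idea in \cite{dsl,lm}. Hermite expansions of AMP appear in \cite{dls}, and chaos expansions of a forward pass with fixed weights appear in \cite{sdcl}. Gaussianity from small contractions is the mechanism of the fourth moment theorem \cite{np}. Our operator norm bounds for tensors are in the spirit of \cite{ms,gjkp}.

\section{ML-RI-GAMP algorithm}\label{sec:alg}

We recall the algorithm of \cite{xu}. We call $\R^{n_v}$ \emph{layer} $v$, for $v\in[L+1]$, and we let the denoisers in layer $v$ use an optional vector $\bs\eta^v$ of side information, such as an informative initialization. Iteration $t\ge1$ computes
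\begin{align}
\bs x_t^\ell&=\bs A_\ell^T\bs s_t^\ell-\sum_{i=1}^{t-1}\beta_{ti}^\ell\hat{\bs x}_i^\ell,&&\ell=L,\dots,1,\label{eq:x}\\
\bs r_t^\ell&=\bs A_\ell\hat{\bs x}_t^\ell-\sum_{i=1}^{t}\alpha_{ti}^\ell\bs s_i^\ell,&&\ell=1,\dots,L,\label{eq:r}
\end{align}
with componentwise denoisers
\begin{equation}\label{eq:den}
\hat{\bs x}_t^\ell=f_t^\ell(\bs x^\ell_{1:t},\bs r^{\ell-1}_{1:t},\bs\eta^\ell),\qquad
\bs s_{t+1}^\ell=h_{t+1}^\ell(\bs r^\ell_{1:t},\bs x^{\ell+1}_{1:t},\bs\eta^{\ell+1}),\qquad
\bs s_1^\ell=h_1^\ell(\bs x_1^{\ell+1},\bs\eta^{\ell+1}).
\end{equation}
Here $\bs r_i^0$ is absent and $\bs x_i^{L+1}$ stands for $\bs y$.

Let $\delta_\ell=\lim n_{\ell+1}/n_\ell$ and $m_{2k}^\ell=\lim n_{\ell+1}^{-1}\tr(\bs A_\ell\bs A_\ell^T)^k$. The rectangular free cumulants $\kappa^\ell_{2k}$ are defined by \cite{bg}
\begin{equation}\label{eq:rect}
m_{2k}^\ell=\sum_\pi\delta_\ell^{e(\pi)}\prod_{V\in\pi}\kappa^\ell_{|V|}.
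\end{equation}
The sum is over non-crossing partitions of $[2k]$ into blocks of even size, and $e(\pi)$ counts the blocks whose smallest element is even. Dropping the index $\ell$, set
\begin{equation}\label{eq:M}
M^\alpha=\sum_{j\ge0}\kappa_{2j+2}\Psi(\Phi\Psi)^j,\qquad
M^\beta=\delta\sum_{j\ge0}\kappa_{2j+2}\Phi(\Psi\Phi)^j.
\end{equation}
The triangular matrices $\Psi,\Phi$ contain the mean derivatives of the denoisers and are defined in Section~\ref{sec:main}. The Onsager coefficients $\alpha^\ell_{ti},\beta^\ell_{ti}$ are the entries $M^{\alpha,\ell}_{ti},M^{\beta,\ell}_{ti}$, or any estimates that converge to them almost surely. Under the smoothness assumptions of \cite{xu}, the empirical coefficients used there are such estimates (Appendix~\ref{app:main}).

\section{State evolution of ML-RI-GAMP}

\subsection{Model assumptions}

We let $n\to\infty$, with each $n_v/n$ tending to a positive constant. The depth, the number of iterations and all scalar functions are fixed. We write $\langle\bs x\rangle$ for the average of the entries of $\bs x$, and $\|\bs x\|_n^2=\langle\bs x^2\rangle$. The symbol $\Wto$ denotes almost sure convergence of the empirical law of the rows in Wasserstein-2 distance. Equivalently, the averages of all pseudo-Lipschitz functions of order 2 converge. Put $\bs E^1=(\bs x^1,\bs\eta^1)$ and $\bs E^v=(\bs\epsilon^v,\bs\eta^v)$ for $v\ge2$. The random variables in (A3) and (A4) are those of the state evolution below.

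\begin{enumerate}[({A}1)]
\item Almost surely, $\limsup\|\bs A_\ell\|_{\rm op}\le C$ for a constant $C$, and the empirical law of the singular values of $\bs A_\ell$ has a non-random limit.
\item The family $(\bs E^v)$ is independent of the weights, and $\bs E^v\Wto E^v$. Its law is unchanged when the rows of any one $\bs E^v$ are permuted.
\item For $\ell\in[L]$, the variables $X^\ell,\hat X_t^\ell,S_t^\ell$, as functions of the Gaussian variables and of the $E^v$, grow at most linearly and are continuous at almost every point of the law of their arguments.
\item At least one of the following holds. \emph{Centering:} $X^\ell,\hat X_t^\ell,S_t^\ell$ have mean zero for $\ell\in[L]$. \emph{Sign symmetry:} the joint law of the weights is unchanged by $\bs A_\ell\mapsto\bs D_{\ell+1}\bs A_\ell\bs D_\ell$, for all diagonal sign matrices $\bs D_1,\dots,\bs D_{L+1}$.
\end{enumerate}

A sequence of matrices $\bs M$ is \emph{flat} if its operator norm is bounded and
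\begin{equation}
\sum_{i,j}M_{ij}^4=o(n).
\end{equation}
Given the norm bound, it suffices that $\max_{i,j}|M_{ij}|\to0$, at any speed. The \emph{elementary factors} of $\bs A=\bs A_\ell$ are the matrices
\begin{equation}
\bs A(\bs A^T\bs A)^{k-1},\quad \bs A^T(\bs A\bs A^T)^{k-1},\quad (\bs A\bs A^T)^k-m^\ell_{2k}\bs I,\quad (\bs A^T\bs A)^k-\delta_\ell m^\ell_{2k}\bs I,\qquad k\ge1.
\end{equation}
Matrices are multiplied only when their layers match. A product of two elementary factors of $\bs A_\ell$ is a linear combination of elementary factors of $\bs A_\ell$ and the identity. An \emph{alternating product} is a non-empty product of elementary factors in which neighboring factors have different indices $\ell$. Our condition on the weights is the following.
\begin{center}
(F)\quad Almost surely, every alternating product is flat.
\end{center}

\subsection{Main results}\label{sec:main}

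The state evolution is that of \cite{xu}, with indices starting at $0$. Let $(R_t^\ell)_{t\ge0}\sim\mathcal N(0,\Sigma^\ell)$ and $(W_t^\ell)_{t\ge0}\sim\mathcal N(0,\Omega^\ell)$, for $\ell\in[L]$, be independent of each other and of the $E^v$. Set
\[
G^\ell=R_0^\ell,\quad X^{\ell+1}=q^\ell(G^\ell,\epsilon^{\ell+1}),\quad X_t^\ell=\mu_t^\ell X^\ell+W_t^\ell,\quad \mu_t^\ell=M^{\beta,\ell}_{t0}.
\]
Define $\hat X_t^\ell,S_t^\ell$ by applying \eqref{eq:den} to these variables, with $\hat X_0^\ell=X^\ell$ and $S_0^\ell=W_0^\ell=0$. Dropping $\ell$, let $\Gamma_{ts}=\E[\hat X_t\hat X_s]$ and $\Delta_{ts}=\E[S_tS_s]$. Let $\Psi,\Phi$ be any solutions of
\begin{equation}\label{eq:stein}
\E[\hat X_tW_j]=\sum_{k=1}^t\Psi_{tk}\Omega_{kj}\quad(j\le t),\qquad
\E[S_tR_j]=\sum_{k=0}^{t-1}\Phi_{tk}\Sigma_{kj}\quad(j<t),
\end{equation}
with all other entries zero. These are the normal equations of a linear regression, so solutions exist. For Lipschitz functions with almost surely continuous derivatives, one can take $\Psi_{tk}=\E[\partial_{W_k}\hat X_t]$ and $\Phi_{tk}=\E[\partial_{R_k}S_t]$, as in \cite{xu}. Finally,\footnote{In \cite{xu} the inner sums are printed as starting from $i=1$. They should start from $i=0$, as in \cite{vkm} and as required by the formula for the first entry of $\Omega$ in \cite{xu}.}
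\begin{align}
\Sigma&=\sum_{j\ge0}\kappa_{2j+2}\Big[\sum_{i=0}^j(\Psi\Phi)^i\Gamma((\Psi\Phi)^T)^{j-i}+\sum_{i=0}^{j-1}(\Psi\Phi)^i\Psi\Delta\Psi^T((\Psi\Phi)^T)^{j-i-1}\Big],\label{eq:Sig}\\
\Omega&=\delta\sum_{j\ge0}\kappa_{2j+2}\Big[\sum_{i=0}^j(\Phi\Psi)^i\Delta((\Phi\Psi)^T)^{j-i}+\sum_{i=0}^{j-1}(\Phi\Psi)^i\Phi\Gamma\Phi^T((\Phi\Psi)^T)^{j-i-1}\Big].\label{eq:Om}
\end{align}
Each entry is a finite sum. The entries are determined recursively, in the order in which the model and the algorithm compute their vectors. The covariances may be singular.

\begin{theorem}\label{thm:main}
Let the weights, deterministic or random, satisfy (A1).
\begin{enumerate}[(a)]
\item If (F) and (A2)--(A4) hold, then for every $t\ge1$ and every layer $v$,
\begin{equation}\label{eq:conv}
(\bs E^v,\bs g^{v-1},\bs r^{v-1}_{1:t},\bs s^{v-1}_{1:t+1},\bs x^v,\bs x^v_{1:t},\hat{\bs x}^v_{1:t})
\Wto(E^v,G^{v-1},R^{v-1}_{1:t},S^{v-1}_{1:t+1},X^v,X^v_{1:t},\hat X^v_{1:t}).
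\end{equation}
The terms with superscript $v-1$ are omitted for $v=1$, and the last three terms are omitted for $v=L+1$.
\item Conversely, suppose that \eqref{eq:conv} holds whenever $\bs x^1=0$, $q^\ell=0$, the denoisers are linear, and the side information is i.i.d.\ standard Gaussian or i.i.d.\ Rademacher. Then (F) holds.
\end{enumerate}
\end{theorem}

The problems in (b) are centered. Hence (F) is equivalent to the validity of the state evolution for all centered problems satisfying (A2) and (A3). By Proposition~\ref{prop:ex} below, part (a) contains Theorem~1 of \cite{xu}, where we read the compact support assumption as the operator norm bound used in its proof. Assumption (A3) also admits the sign function and quantizers; see \cite{rta} for recent work on discontinuous denoisers.

Assumption (A4) cannot simply be dropped. Replacing $\bs A_\ell$ by $\bs A_\ell(\bs I-\bs1\bs1^T/n_\ell)$, similarly to \cite{gjkp}, is a rank-one change and preserves (F). For $\bs x^1=\bs1$ we then have $\bs g^1=0$, whereas the state evolution predicts variance $\kappa^1_2$.

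On the other hand, if the weights have zero row sums, then centering does not restrict the prior or the activations. Subtracting the constant $\E[X^\ell]$ from $\bs x^\ell$ changes neither the $\bs g^\ell$ nor $\bs y$, and the theorem applies to this centered description of the network. In particular, it covers ReLU networks. The posterior mean denoisers of \cite{xu} are then centered automatically, and only the initialization $h_1^L$ needs a shift.

Condition (F) asks for two things: products of the weights are delocalized, and different layers are asymptotically free. The second requirement can be removed by changing the algorithm. A \emph{word} is a product of the matrices $\bs A_\ell,\bs A_\ell^T$ with matching layers. It is \emph{closed} if it starts and ends in the same layer.
\begin{quote}
(F$'$)\quad For every word $w$ there is a constant $\tau(w)$ such that $w-\tau(w)\bs I$ is almost surely flat. If $w$ is not closed, then $\tau(w)=0$ and the second term is absent.
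\end{quote}

\begin{theorem}\label{thm:dep}
Assume (A1), (A2) and (F$'$). In \eqref{eq:x}, subtract also a linear combination of the vectors $\bs s_i^{\ell-1}$ computed so far. In \eqref{eq:r}, subtract also a linear combination of the vectors $\hat{\bs x}_i^{\ell+1}$ computed so far. Let all Onsager coefficients be given by the joint free cumulants of the weights through \eqref{eq:b}, and suppose that (A3) and (A4) hold for the resulting state evolution. Then there are constants $\mu_t^v,\nu_t^v$, also given by \eqref{eq:b}, such that for every $T$ and every layer $v$,
\[
\big(\bs E^v,\ \bs g^{v-1},\ (\bs r_t^{v-1}-\nu_t^v\bs x^v)_{t\le T},\ (\bs x_t^v-\mu_t^v\bs x^v)_{t\le T}\big)\Wto(E^v,Z^v).
\]
Here $Z^v$ is a centered Gaussian vector, independent of $E^v$, with covariance \eqref{eq:gS}. The terms with superscript $v-1$ are omitted for $v=1$, and the last group is omitted for $v=L+1$.
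\end{theorem}

\subsection{Proof sketch}

The complete proofs are in the appendix. The forward pass and the algorithm together form an instance of the general recursion in Appendix~\ref{app:gen}. An algebraic identity writes each iterate as a sum of terms $\bs P\bar{\bs u}$, where $\bs P$ is flat and $\bar{\bs u}$ has no constant part and no part linear in the earlier iterates. In Appendix~\ref{app:pf} we approximate $\bar{\bs u}$ by Wick products. The main estimate says that the covariance matrix of two Wick products has rows of bounded $\ell^1$ norm. Its off-diagonal entries therefore only need to tend to zero, at no particular rate, for it to be close to a multiple of the identity in Frobenius norm. That property survives multiplication by bounded matrices, which closes the induction. Appendix~\ref{app:main} specializes the result to \eqref{model} and proves the converse by comparing fourth moments.

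\section{Examples}\label{sec:ex}

Call the weights \emph{jointly invariant} if their law is unchanged by $\bs A_\ell\mapsto\bs O_{\ell+1}\bs A_\ell\bs O_\ell^T$ for all orthogonal $\bs O_1,\dots,\bs O_{L+1}$. This allows strong dependence between layers.

\begin{proposition}\label{prop:ex}
Assume (A1).
\begin{enumerate}[(a)]
\item Jointly invariant weights satisfy (F$'$), provided that the normalized traces of closed words converge almost surely to constants. They are sign symmetric, and for them the permutation invariance in (A2) is not needed.
\item Independent rotationally invariant weights satisfy (F).
\item Let $n_v=k_v3^m$, with fixed integers $k_v\ge2$ and $m\to\infty$. For any prescribed singular values obeying (A1), there are explicit deterministic weights with these singular values that satisfy (F).
\end{enumerate}
\end{proposition}

\emph{Subsampled Hadamard matrices.} Let $L=1$, and let $\bs A$ consist of the rows of the orthogonal Walsh--Hadamard matrix $\bs H$ indexed by a deterministic set $J\subset\mathbb F_2^m$ of density tending to $\delta>0$. Then $\bs A\bs A^T=\bs I$ and $\bs A$ is flat. Also $(\bs A^T\bs A)_{xy}=\hat J(x+y)$, where $\hat J(x)=2^{-m}\sum_{j\in J}(-1)^{j\cdot x}$. By Parseval's identity, (F) holds if and only if $\max_{x\ne0}|\hat J(x)|\to0$. For such $J$, Theorem~\ref{thm:main} covers 1-bit compressed sensing of a centered i.i.d.\ signal, with no random signs or permutations.

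\emph{Shared singular vectors.} Let $\bs A_1$ be rotationally invariant and $\bs A_2=\bs O\bs A_1^T$, with $\bs O$ an independent Haar matrix. Each matrix is rotationally invariant, and the pair is jointly invariant. Take identity activations, $h_1^2(y)=y$ and $\E[(X^1)^2]=1$. Then $\bs x_1^2-\mu_1^2\bs x^2=(\bs A_1\bs A_1^T-m^1_2\bs I)\bs g^1$. The normalized inner product of this vector with $\bs g^1$ tends to $m^1_4-(m^1_2)^2$, which is positive unless the limiting spectrum of $\bs A_1\bs A_1^T$ is a single point. The state evolution of Section~\ref{sec:main} predicts zero. Theorem~\ref{thm:dep} gives the correct value, as the mixed cumulant $\kappa(\bs A_2^T,\bs A_2,\bs A_1,\bs A_1^T)$.

\emph{Tied weights.} Let $\bs A_1=\bs A_2=\bs H$. Since $\bs A_2\bs A_1=\bs I$, even (F$'$) fails. Theorem~\ref{thm:gen} still applies, if all layers are given the same type. The relevant cumulants are $\kappa(\bs H,\bs H)=1$ and $\kappa(\bs H,\bs H,\bs H,\bs H)=-1$. Let the signal be i.i.d.\ with mean $0$ and variance $1$, and let $q^1=q$ be noiseless, with $\E[q(G)]=0$ and $c=\E[Gq(G)]$. Then $\bs g^2\Wto cX^1+\mathcal N(0,\E[q(G)^2]-c^2)$, with independent summands. This limit is not Gaussian in general.

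\section{Concluding remarks}

In centered problems, the randomness of the signal and the noise is enough for multi-layer state evolution. The weights matter only through the flatness of their products and their limiting joint moments. Mixed free cumulants measure the departure from the formulas of \cite{xu} and provide the correction. As in \cite{xu}, the depth and the number of iterations are fixed, and we give no rate of convergence. We do not treat words whose diagonal is asymptotically non-constant, as in the block models of \cite{gjkp}.

\appendix

\subsection{Proof of Proposition \ref{prop:ex}}

(a) Let $w$ be a word from layer $v$ to layer $v'$. It has the same law as $\bs O_{v'}w\bs O_v^T$, with independent Haar matrices $\bs O_1,\dots,\bs O_{L+1}$. Condition on $w$, assumed bounded in norm. If $v=v'$, a diagonal entry of the rotated matrix is a quadratic form in a uniform unit vector, with mean $n_v^{-1}\tr w$. Every other entry is, given one of the two rows involved, a centered linear form in a uniform vector on a sphere. By concentration on the sphere, each entry is within $n^{-1/4}$ of its mean except with probability $O(e^{-c\sqrt n})$. The Borel--Cantelli lemma gives (F$'$).

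Sign symmetry is a special case of joint invariance. For the last claim, apply an independent uniform permutation to each layer. The permuted weights have the original law and are independent of the permuted $\bs E^v$, which satisfy (A2). Empirical laws and flatness are unchanged.

(b) By the argument above, it suffices to show that every closed alternating product $\bs P_1\cdots\bs P_k$, based at a layer $v$, has trace $o(n)$ almost surely. We use induction on $k$. The case $k=1$ is (A1). If $k>1$ and $\bs P_1,\bs P_k$ have the same index $\ell$, move $\bs P_1$ to the end and expand $\bs P_k\bs P_1$. This gives closed alternating products with fewer factors.

Otherwise, group the factors into maximal runs with indices $\ell<v$ or $\ell\ge v$. The number of runs is even. Each run is a shorter alternating product that is closed at $v$, so it has trace $o(n)$. Replacing $\bs A_v$ by $\bs A_v\bs O$ preserves the joint law and conjugates exactly the runs of the second kind. Lemma~\ref{lem:free}(b) now gives the claim.

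(c) The rotations $a,b$ by the angle $\arccos(1/3)$ about two perpendicular axes generate a free subgroup of $SO(3)$ \cite{sw}. The elements $a^jba^{-j}$, $j\ge0$, are free. Choose distinct ones $\gamma_{ij}^\ell$, for $\ell\in[L]$, $i\in[k_{\ell+1}]$, $j\in[k_\ell]$, and form the block matrices
\[
\bs C_\ell=\big((\gamma^\ell_{ij})^{\otimes m}\big)_{i,j}.
\]
Their norms are bounded. A non-trivial element $\gamma$ of the free group has infinite order, so it is not a signed permutation and $\frac13\sum_{r,s}\gamma_{rs}^4<1$. The fourth powers of the entries of $\gamma^{\otimes m}$ sum to $3^m(\frac13\sum_{r,s}\gamma_{rs}^4)^m$. Hence $\gamma^{\otimes m}$ is flat.

A block of a word in $\bs C_\ell,\bs C_\ell^T$ is a sum of matrices $\gamma^{\otimes m}$, one for each walk with given endpoints in the complete bipartite graph on $k_\ell+k_{\ell+1}$ vertices. The element $\gamma$ is trivial exactly when the walk lifts to a closed walk in the covering biregular tree. The trivial terms thus add up to a multiple of $\bs I$, which is the limiting normalized trace. Consequently, the blocks of an elementary factor of $\bs C_\ell$ involve only non-trivial elements of the subgroup generated by the $\gamma^\ell_{ij}$. Alternating products of such elements are non-trivial, so $(\bs C_\ell)$ satisfies (F).

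Obtain $\bs A_\ell$ from $\bs C_\ell$ by replacing its singular values, in increasing order, with the prescribed ones. By the walk count, the limiting singular value law $\rho$ of $\bs C_\ell$ is the image under $|\cdot|$ of the spectral measure of the tree at a vertex of the larger degree. This measure has no atoms when both degrees are at least $2$ \cite{gm}. So the prescribed limit law is the image of $\rho$ under a bounded non-decreasing function $\varphi$.

Choose odd polynomials $p_\varepsilon$ with $\|p_\varepsilon-\varphi\|_{L^2(\rho)}\le\varepsilon$, bounded on $[0,\sup_m\|\bs C_\ell\|_{\rm op}]$ uniformly in $\varepsilon$. Apply $p_\varepsilon$ to the singular values of $\bs C_\ell$ to get $\bs A_\ell^\varepsilon$. Then $\limsup n^{-1/2}\|\bs A_\ell-\bs A^\varepsilon_\ell\|_F=O(\varepsilon)$. The elementary factors of $\bs A_\ell^\varepsilon$ are linear combinations of those of $\bs C_\ell$, so $(\bs A_\ell^\varepsilon)$ satisfies (F). Each alternating product of the $\bs A_\ell$ is therefore within $O(\varepsilon\sqrt n)$, in Frobenius norm, of a flat matrix whose operator norm is bounded uniformly in $\varepsilon$. Lemma~\ref{lem:flat}(b) and $\varepsilon\to0$ finish the proof. \qed

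\subsection{General recursion}\label{app:gen}

Fix finitely many \emph{types} $v$, each with a space $\R^{n_v}$ and side information $\bs E^v$ having a fixed number of columns. Step $t\in[T]$ has an input type $\In(t)$, an output type $\Out(t)$, and a matrix $\bs B_t$ mapping the first space to the second. Matrices may be repeated, and the two types may coincide. The recursion is
\begin{equation}\label{eq:gen}
\bs u_t=\phi_t\big((\bs z_s)_{s<t,\,\Out(s)=\In(t)},\bs E^{\In(t)}\big),\qquad
\bs z_t=\bs B_t\bs u_t-\sum_{s\le t,\,\In(s)=\Out(t)}\hat b_{ts}\bs u_s,
\end{equation}
where $\phi_t$ acts on rows.

Words are now products of the letters $\bs B_t,\bs B_t^T$ with matching types, and we assume (F$'$) for them. For a closed word, $\tau$ is the limiting normalized trace, by Lemma~\ref{lem:flat}(c). The empty word at each type is the identity, with $\tau=1$. We extend $\tau$ linearly to \emph{word polynomials}, that is, fixed linear combinations of words with common endpoints. A word polynomial with $\tau=0$ is flat.

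The \emph{joint free cumulant} $\kappa(w_1,\dots,w_k)$ of $k$ letters is zero unless $w_1\cdots w_k$ is a closed word. For closed words it is defined recursively by
\begin{equation}\label{eq:mc}
\tau(w_1\cdots w_k)=\sum_{\pi\in NC(k)}\prod_{V\in\pi}\kappa\big((w_i)_{i\in V}\big),
\end{equation}
where $NC(k)$ is the set of non-crossing partitions. For a word that is not closed, both sides vanish: if all blocks of $\pi$ were closed, removing interval blocks one at a time would show that the word is closed. Since $\tau(w^T)=\tau(w)$, we have $\kappa(w_k^T,\dots,w_1^T)=\kappa(w_1,\dots,w_k)$.

Call a matrix $Y\in\R^{T\times T}$ \emph{admissible} if $Y_{ts}=0$ unless $s<t$ and $\Out(s)=\In(t)$. For a chain $\mathbf t=(t_1>\dots>t_j)$, write $Y_{\mathbf t}=Y_{t_1t_2}\cdots Y_{t_{j-1}t_j}$, with $Y_{\mathbf t}=1$ if $j=1$.

The state evolution is as follows. Let $(Z_t)\sim\mathcal N(0,\Sigma)$ be independent of the $E^v$, and let $U_t$ be $\phi_t$ evaluated at these variables. Put $\Delta_{ts}=\E[U_tU_s]$ if $\In(t)=\In(s)$, and $\Delta_{ts}=0$ otherwise. Let $\Phi$ be any admissible matrix such that
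\begin{equation}\label{eq:res}
\bar U_t:=U_t-\sum_s\Phi_{ts}Z_s\quad\text{satisfies}\quad\E[\bar U_tZ_r]=0\quad\text{for } r<t,\ \Out(r)=\In(t).
\end{equation}
Set
\begin{align}
b_{ts}&=\sum_{\mathbf t:\,t_1=t,\,t_j=s}\kappa(\bs B_{t_1},\dots,\bs B_{t_j})\,\Phi_{\mathbf t},\label{eq:b}\\
\Sigma_{ts}&=\sum_{\mathbf t:\,t_1=t}\ \sum_{\mathbf s:\,s_1=s}\kappa(\bs B_{t_1},\dots,\bs B_{t_j},\bs B^T_{s_k},\dots,\bs B^T_{s_1})\,\Phi_{\mathbf t}\,\Delta_{t_js_k}\,\Phi_{\mathbf s},\label{eq:gS}
\end{align}
where the chains have arbitrary lengths $j,k\ge1$. The law of $Z_{1:t-1}$ determines the leading $t\times t$ blocks of $\Delta$, $\Phi$, $b$ and $\Sigma$, up to the choice in \eqref{eq:res}. The proof below shows that each new block of $\Sigma$ is a covariance matrix, so the definition is consistent.

\begin{assumption}\label{ass}
(a) Almost surely, $\limsup\|\bs B_t\|_{\rm op}\le C$, the words satisfy (F$'$), and $\hat b_{ts}\to b_{ts}$. (b) The side information satisfies (A2). (c) Each $\phi_t$ grows at most linearly and is continuous at almost every point of the law of its arguments. (d) Either $\E[U_t]=0$ for all $t$, or the joint law of the matrices is unchanged by $\bs B_t\mapsto\bs D_{\Out(t)}\bs B_t\bs D_{\In(t)}$ for all diagonal sign matrices $\bs D_v$.
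\end{assumption}

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass}, for every type $v$,
\[
\big(\bs E^v,(\bs z_t)_{\Out(t)=v},(\bs u_t)_{\In(t)=v}\big)\Wto\big(E^v,(Z_t)_{\Out(t)=v},(U_t)_{\In(t)=v}\big).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:gen}}\label{app:pf}

\emph{Step 1: an algebraic identity.} Let $\bs B=\mathrm{diag}(\bs B_1,\dots,\bs B_T)$. In the block matrices below, a scalar entry acts as a multiple of the identity between equal types, and $\tau$ is applied to each block. Put
\[
\bs X=\bs B-b,\qquad \bs K=(I-\bs X\Phi)^{-1}\bs X=\sum_{j\ge0}\bs X(\Phi\bs X)^j.
\]
The sum is finite, and $\bs K$ is lower triangular with word polynomials as blocks.

\begin{lemma}\label{lem:alg}
Let $\Phi$ be admissible, and let $\Delta_{ts}=0$ unless $\In(t)=\In(s)$. Define $b,\Sigma$ by \eqref{eq:b} and \eqref{eq:gS}. Then
\[
\tau(\bs K)=0,\qquad \Sigma=\tau\big(\bs K(\Delta-\Phi\Sigma\Phi^T)\bs K^T\big).
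\]
\end{lemma}

\begin{proof}
The first identity is a form of the functional equation of the operator-valued $R$-transform \cite{sp}. We prove it directly. For admissible $Y$, let $R(Y)$ be the matrix \eqref{eq:b} with $Y$ in place of $\Phi$, and let $N=\tau((I-\bs BY)^{-1}\bs B)$. Sort the partitions in \eqref{eq:mc} by the block that contains the first letter. Each gap between two of its letters contributes $Y+YNY$, and the part after its last letter contributes $I+YN$. Thus
\[
N=R(Y+YNY)(I+YN).
\]
An entry of $YNY$ depends only on entries of $Y$ that are closer to the diagonal. We can therefore solve $Y+YNY=\Phi$ for an admissible $Y$, one subdiagonal at a time. For this $Y$ we have $N=b(I+YN)$. It follows that $N=b(I-Yb)^{-1}$ and $\Phi=(I-Yb)^{-1}Y$, that is, $\Phi=Y(I+b\Phi)$. Hence $I-\bs X\Phi=(I-\bs BY)(I+b\Phi)$, and
\[
(I+b\Phi)\,\tau(\bs K)=\tau\big((I-\bs BY)^{-1}(\bs B-b)\big)=N-(I+NY)b=0.
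\]

For the second identity, apply the first to the $2T$ letters $\bs B_t$ and $\bs B_{t'}:=\bs B_t^T$, with
\[
\tilde\Phi=\begin{pmatrix}\Phi&\Delta\\0&\Phi^T\end{pmatrix},\qquad\text{for which}\qquad R(\tilde\Phi)=\begin{pmatrix}b&\Sigma\\0&b^T\end{pmatrix}.
\]
The matrix $\tilde\Phi$ is admissible for the order $T',\dots,1',1,\dots,T$. The upper right block of the resulting matrix $\tilde{\bs K}$ collects the terms with exactly one off-diagonal factor, $\Delta$ or $-\Sigma$. It equals $\bs K\Delta\bs K^T-(I+\bs K\Phi)\Sigma(I+\bs K\Phi)^T$. Its image under $\tau$ vanishes. Expanding and using $\tau(\bs K)=0$ gives the claim.
\end{proof}

\emph{Step 2: reductions.} We may assume $\E[U_t]=0$. Indeed, in the sign symmetric case, draw independent uniform sign vectors $\bs d^v$ and let $\bs D_v=\mathrm{diag}(\bs d^v)$. The matrices $\bs D_{\Out(t)}\bs B_t\bs D_{\In(t)}$ are independent of the signs and satisfy (F$'$) with the same $\tau$. The vectors $\bs D_{\Out(t)}\bs z_t$ follow \eqref{eq:gen} with these matrices, side information $(\bs E^v,\bs d^v)$, and functions $(z,e,d)\mapsto d\,\phi_t(dz,e)$. The enlarged side information satisfies (A2), by Hoeffding's inequality. In the new state evolution, multiplying the Gaussian variables of a type by its sign $d$ gives variables with the same law, independent of $(E^v,d)$. So $\Phi,\Delta,\Sigma$ are unchanged, and the inputs $dU_t$ have mean zero. The conclusion for the new recursion implies the original one.

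Next, we express the side information through Gaussian variables. Choose measurable maps $e_v$ such that $e_v(\Xi)$ has the law of $E^v$ for $\Xi\sim\mathcal N(0,1)$. For each $v$, take the first $n_v$ terms of a new infinite i.i.d.\ standard Gaussian sequence. Rearrange them into a vector $\bs\xi^v$ that minimizes $\|\bs E^v-e_v(\bs\xi^v)\|_F$, breaking ties uniformly. By (A2), given the Gaussian sequences and the matrices, the rearranging permutations are independent and uniform. So $\bs\xi=(\bs\xi^v)_v$ is a standard Gaussian vector, independent of the matrices. By the strong law of large numbers and the triangle inequality for $W_2$, almost surely
\begin{equation}\label{eq:seed}
\|\bs E^v-e_v(\bs\xi^v)\|_F=o(\sqrt n),\qquad\langle\varphi(\bs\xi^v)\rangle\to\E[\varphi(\Xi)]\quad\text{for each integrable }\varphi.
\end{equation}

From now on, expectations at finite $n$ are over $\bs\xi$. Deterministic estimates refer to a sequence of matrices for which the norm bound and (F$'$) hold.

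\emph{Step 3: tensor estimates.} Let $\cH$ be the Euclidean space in which $\bs\xi$ takes values. For $h\in\cH^{\otimes k}$, let $\cI(h)=\sum h_{a_1\dots a_k}\,{:}\xi_{a_1}\cdots\xi_{a_k}{:}$, where the colons denote the Wick product. We call the $k$ tensor factors \emph{legs}, and we write $\|h\|$ for the Euclidean norm. A split of the legs into two non-empty sets turns $h$ into a matrix. Let $\|h\|_{\rm sp}$ be the largest operator norm of these matrices, with $\|h\|_{\rm sp}=0$ if $k=1$.

A \emph{kernel} of type $v$ and fixed order $k$ is an array $F=(F_i)_{i\le n_v}$ with $F_i\in\cH^{\otimes k}$. It defines the random vector $\cI(F)=(\cI(F_i))_i$. For $k\ge1$, we call $F$ \emph{tame} if, for every non-empty set $J$ of legs, it has bounded norm as an operator
\[
\cH^{\otimes J}\to\R^{n_v}\otimes\cH^{\otimes J^c}.
\]
This implies $\sup_i\|F_i\|=O(1)$, which we take as the definition for $k=0$.

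\begin{lemma}\label{lem:tame}
Let $F,G$ be tame kernels of the same type.
\begin{enumerate}[(a)]
\item If $F$ has positive order and $\|\bs M\|_{\rm op}=O(1)$, then $(\sum_jM_{ij}F_j)_i$ is tame.
\item Contracting $F_i$ and $G_i$ along any fixed set of pairs of legs, possibly empty, gives a tame kernel.
\item If both orders are positive, then $\|\sum_jc_jF_j\otimes G_j\|_{\rm sp}=O(\max_j|c_j|)$, uniformly in $c$.
\item If $\bs y$ is a fixed componentwise polynomial in vectors with tame kernels, then $\sup_i\E[y_i^2]=O(1)$ and $\langle\bs y\rangle-\E\langle\bs y\rangle\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Compose the operator in the definition with $\bs M\otimes I$.

(b) If no legs remain, use the Cauchy--Schwarz inequality. Otherwise, write the input legs as $J=J_F\cup J_G$, where by symmetry $J_G\ne\emptyset$. First apply $G$ to the legs $J_G$. This bounded map produces the index $i$, the contracted legs and the output legs of $G$. Then, for each $i$, apply $F_i$ as a map from $J_F$ and the contracted legs to the output legs of $F$. This second map is block diagonal in $i$, with norm at most $\sup_i\|F_i\|$.

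(c) Fix a split into non-empty sets of input and output legs. After exchanging $F$ and $G$ if necessary, $G$ has an input leg and $F$ has an output leg. The matrix is a composition of three maps. The first is $G$, from its input legs to $j$ and its output legs. The second is multiplication by $c_j$. The third is $F$, from $j$ and its input legs to its output legs. The first map is bounded by tameness, and so is the transpose of the third.

(d) By (b) and Lemma~\ref{lem:chaos}(b), $\bs y$ is a finite sum of vectors with tame kernels. This gives the moment bound. For a tame kernel of order $k\ge1$, the variance of $\langle\cI(F)\rangle$ is at most $k!\,n_v^{-2}\|\sum_iF_i\|^2=O(1/n)$. By Lemma~\ref{lem:chaos}(c), the fourth central moment of $\langle\bs y\rangle$ is $O(n^{-2})$, and the Borel--Cantelli lemma applies.
\end{proof}

For the kernels used below, the constants in this lemma depend on the matrices only through a bound on their norms. For random matrices, we apply the fourth moment bound in (d) on the event $\max_t\|\bs B_t\|_{\rm op}\le C+1$. No assumption on the joint law across different $n$ is needed.

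\emph{Step 4: a Gaussian family.} We define two classes of formal expressions, \emph{atoms} and \emph{sources}, by three rules.
\begin{itemize}
\item The \emph{seed} $\bs\xi^v$ is both an atom and a source of type $v$. Its kernel consists of standard basis vectors.
\item If $\bs a^1,\dots,\bs a^m$ are atoms of type $v$ with kernels $F^1,\dots,F^m$, where $m\ge2$ and repetitions are allowed, then $\bs a^1\diamond\dots\diamond\bs a^m:=(\cI(F_i^1\otimes\dots\otimes F_i^m))_i$ is a source of type $v$.
\item If $\bs y$ is a source of type $v$, and $\bs P$ is a word polynomial from $v$ to $v'$ with $\tau(\bs P)=0$, then $\bs P\bs y$ is an atom of type $v'$.
\end{itemize}
All their kernels are tame, by Lemma~\ref{lem:tame}(a) and (b). We say that a limit holds \emph{for typical $i$} if it holds uniformly outside a set of $o(n)$ indices. The kernel $F$ of every atom satisfies
\begin{equation}\label{eq:diff}
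\|F_i\|_{\rm sp}\to0\quad\text{for typical }i.
\end{equation}
This is trivial for order one. Otherwise, Lemma~\ref{lem:tame}(c) bounds the left side by $O(\max_j|P_{ij}|)$, and Lemma~\ref{lem:flat}(a) applies because $\bs P$ is flat.

\begin{lemma}\label{lem:atoms}
There is a centered Gaussian family $([\bs a])$, indexed by the atoms, whose law depends only on $\tau$ and in which different types are independent. With $[\bs a^1\diamond\dots\diamond\bs a^m]:={:}[\bs a^1]\cdots[\bs a^m]{:}$, it has the following properties.
\begin{enumerate}[(a)]
\item For atoms, $\E[\bs a\bs a'^T]-\E([\bs a][\bs a'])\bs I$ is flat.
\item For every polynomial $p$ in atoms of one type, $\langle p(\bs a)\rangle\to\E\,p([\bs a])$ almost surely. If $\bs y$ is a source and $p$ is the Wick polynomial with $[\bs y]=p([\bs a])$, then $\|\bs y-p(\bs a)\|_n\to0$ almost surely.
\item For sources, $\|\E[\bs y\bs y'^T]-\E([\bs y][\bs y'])\bs I\|_F^2=o(n)$.
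\item Each $[\bs\xi^v]$ has variance one and is independent of the variables of all other atoms, and
\begin{equation}\label{eq:cov}
\E([\bs P\bs y][\bs P'\bs y'])=\tau(\bs P\bs P'^T)\,\E([\bs y][\bs y']).
\end{equation}
\end{enumerate}
Terms containing a covariance between different types are read as zero.
\end{lemma}

\begin{proof}
We use induction on the depth, that is, the number of nested uses of the third rule. The atoms of depth zero are the seeds, for which (a) and (d) are clear. Suppose that, for all atoms of depth at most $d$, the matrix $\E[\bs a\bs a'^T]-c(\bs a,\bs a')\bs I$ is flat, with constants $c$ that depend only on $\tau$ and vanish between different types. Within a type, $c(\bs a,\bs a')=\lim\E\langle\bs a\bs a'\rangle$ by Lemma~\ref{lem:flat}(c). So $c$ is positive semidefinite and defines the Gaussian family up to depth $d$. We prove (b) and (c) at depth $d$, and then (a) and (d) at depth $d+1$.

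Take atoms $\bs a^1,\dots,\bs a^m$ and typical indices $i_1,\dots,i_m$. Expand $\prod_ra^r_{i_r}$ by Lemma~\ref{lem:chaos}(b). Suppose that a diagram joins $F^r_{i_r}$ to $F^s_{i_s}$ along some, but not all, of the legs of $F^r_{i_r}$. The contraction of these two tensors has norm at most $\|F^r_{i_r}\|_{\rm sp}\|F^s_{i_s}\|$, which is $o(1)$ by \eqref{eq:diff}. Contract the remaining tensors with it one at a time. By Cauchy--Schwarz, each multiplies the norm by $O(1)$, so the diagram is $o(1)$ in $L^2$.

In every other diagram, some pairs of tensors are joined completely and the remaining tensors are untouched. By Lemma~\ref{lem:chaos}(a), summing over the ways to join a pair gives $\E[a^r_{i_r}a^s_{i_s}]$. By the induction hypothesis and Lemma~\ref{lem:flat}(a), this is $c(\bs a^r,\bs a^s)1_{\{i_r=i_s\}}+o(1)$. Hence, in $L^2$ and uniformly over typical indices,
\begin{equation}\label{eq:wick}
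\prod_{r=1}^ma^r_{i_r}=\sum_{\mathcal M}\ \prod_{\{r,s\}\in\mathcal M}c(\bs a^r,\bs a^s)1_{\{i_r=i_s\}}\ \cI\Big(\bigotimes_{r\text{ unmatched}}F^r_{i_r}\Big)+o(1),
\end{equation}
where $\mathcal M$ ranges over the partial matchings of $[m]$.

Taking expectations in \eqref{eq:wick} leaves only the perfect matchings. So joint moments of atoms at typical indices agree, up to $o(1)$, with those of the Gaussian family, with independent copies at distinct indices. When all indices equal $i$, \eqref{eq:wick} is the triangular system that defines the Wick polynomials for the covariance $c$. Induction on $m$ then gives $y_i=p(a_i)+o(1)$ in $L^2$ for typical $i$, with $\bs y,p$ as in (b). The exceptional indices contribute $o(1)$ to expected averages, since moments are bounded. Lemma~\ref{lem:tame}(d), applied to $p(\bs a)$ and to $(\bs y-p(\bs a))^2$, now gives (b).

For (c), let $\bs Q=\E[\bs y\bs y'^T]$ and $\gamma=\E([\bs y][\bs y'])$. If one source is a seed, then $\bs Q=\gamma\bs I$ exactly, because all other sources have order at least two. Otherwise, write the two kernels as $F_i\otimes G_i$ and $F'_j\otimes G'_j$, with four tame kernels of positive order. Fix $i$ and put $h=\sum_j\mathrm{sign}(Q_{ij})F'_j\otimes G'_j$. If the two sources have different orders, then $\bs Q=0$. If both have order $k$, then Lemmas~\ref{lem:chaos}(a) and~\ref{lem:tame}(c) give
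\begin{equation}\label{eq:l1}
\sum_j|Q_{ij}|=\sum_{\pi\in S_k}\langle F_i\otimes G_i,\pi h\rangle\le k!\,\|F_i\|\,\|G_i\|\,\|h\|_{\rm sp}=O(1),
\end{equation}
uniformly over all $i$. The same bound holds for the columns.

Wick products of positive degree are centered, so the consequences of \eqref{eq:wick} give $Q_{ij}-\gamma1_{\{i=j\}}\to0$ uniformly over typical $i$ and $j$. By \eqref{eq:l1}, these entries contribute $o(1)\cdot O(n)$ to $\|\bs Q-\gamma\bs I\|_F^2$. Each of the $o(n)$ exceptional rows and columns contributes $O(1)$. This proves (c). The row and column bounds also give $\|\bs Q\|_{\rm op}=O(1)$.

Finally, for atoms of depth at most $d+1$,
\[
\E[(\bs P\bs y)(\bs P'\bs y')^T]-\gamma\,\tau(\bs P\bs P'^T)\bs I=\bs P(\bs Q-\gamma\bs I)\bs P'^T+\gamma\big(\bs P\bs P'^T-\tau(\bs P\bs P'^T)\bs I\big).
\]
The first term on the right is flat by (c) and Lemma~\ref{lem:flat}(b). The second is flat by (F$'$). The covariance of $\bs P\bs y$ with a seed is $\bs P$ or $0$, and is flat as well. This proves (a) and (d) at depth $d+1$.
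\end{proof}

\emph{Step 5: passing to the closure.} Let $L^2_v$ be the space of square integrable functions of the variables $[\bs a]$ of type $v$. Let $\cG_v$ be the closed linear span of those $[\bs a]$ of type $v$ for which $\bs a$ is not the seed. We realize $E^v$ as $e_v([\bs\xi^v])$, which is independent of $\cG_v$.

For a sequence of random vectors $\bs x\in\R^{n_v}$ and $X\in L_v^2$, write $\bs x\simeq X$ if for every $\varepsilon>0$ there is a polynomial $p$ in atoms of type $v$ such that
\[
\|X-p([\bs a])\|_{L^2}\le\varepsilon,\qquad\limsup\|\bs x-p(\bs a)\|_n\le\varepsilon\quad\text{almost surely}.
\]
This relation is linear, and it is unaffected by perturbations of $\bs x$ of Euclidean norm $o(\sqrt n)$. By \eqref{eq:seed} and polynomial approximation of $e_v$, we have $\bs E^v\simeq E^v$ column by column. By Lemma~\ref{lem:atoms}(b), $\bs y\simeq[\bs y]$ for every source.

\begin{lemma}\label{lem:rep}
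\begin{enumerate}[(a)]
\item If $\bs x_j\simeq X_j$ for $j\le m$, all of the same type, then $\bs x_{1:m}\Wto X_{1:m}$.
\item If, in addition, $\phi$ grows at most linearly and is almost surely continuous at $X_{1:m}$, then $\phi(\bs x_{1:m})\simeq\phi(X_{1:m})$.
\item Let $\bs x\simeq X\in L_v^2$ with $\E[X]=0$ and $X\perp\cG_v$. Let $\bs P$ be a word polynomial from $v$ to $v'$ with $\tau(\bs P)=0$. Then $\bs P\bs x\simeq Z(\bs P,X)$ for an element $Z(\bs P,X)\in\cG_{v'}$, and
\[
\E[Z(\bs P,X)Z(\bs P',X')]=\tau(\bs P\bs P'^T)\,\E[XX'].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:atoms}(b), the empirical law of finitely many atoms converges in all moments to a Gaussian law, and hence also weakly. This proves the claim for polynomials in atoms. The general case follows from the triangle inequality for $W_2$.

(b) By Lemma~\ref{lem:chaos}(d), choose $p$ with $\|\phi(X_{1:m})-p([\bs a])\|_{L^2}\le\varepsilon$. Apply (a) to $(\bs x_{1:m},p(\bs a))$. The function $(x,y)\mapsto(\phi(x)-y)^2$ grows at most quadratically and is almost surely continuous under the limit law. Its empirical average therefore converges to its expectation, which is at most $\varepsilon^2$.

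(c) The first chaos of $L_v^2$ is $\R[\bs\xi^v]\oplus\cG_v$. By Lemma~\ref{lem:chaos}(d), $X$ is thus an $L^2$ limit of finite linear combinations $X_k$ of variables $[\bs y]$, with $\bs y$ a source. Let $\bs y_k\simeq X_k$ be the same combination of sources. Then $\bs P\bs y_k$ is a combination of atoms, so $\bs P\bs y_k\simeq Z_k\in\cG_{v'}$. By \eqref{eq:cov}, $(Z_k)$ is a Cauchy sequence, and its limit has the stated covariances. By (a), $\limsup\|\bs P\bs x-\bs P\bs y_k\|_n=O(\|X-X_k\|_{L^2})$. Letting $k\to\infty$ proves the claim.
\end{proof}

\emph{Step 6: induction over the steps.} We show that $\bs z_t\simeq Z_t$, where
\begin{equation}\label{eq:Z}
Z_t=\sum_{s\le t}Z(\bs K_{ts},\bar U_s)\in\cG_{\Out(t)},
\end{equation}
and that these variables have covariance $\Sigma$. Suppose that this holds before step $t$. By Lemma~\ref{lem:rep}(b), for $s\le t$ we have $\bs u_s\simeq U_s$ and $\bar{\bs u}_s:=\bs u_s-\sum_r\Phi_{sr}\bs z_r\simeq\bar U_s$.

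Each $\bar U_s$ has mean zero. It is also orthogonal to all of $\cG_{\In(s)}$. Indeed, an element of that space is a linear combination of the $Z_r$ of the same type with $r<s$, plus a centered Gaussian variable that is independent of these and of $E^{\In(s)}$. The first part is orthogonal to $\bar U_s$ by \eqref{eq:res}, and the second by independence. In particular, the covariance of $\bar U_{1:t}$ is the leading $t\times t$ block of $\Delta-\Phi\Sigma\Phi^T$.

Stack the vectors of the first $t$ steps. Since $\hat b\to b$ and $\|\bs u_s\|_n=O(1)$, the recursion reads
\[
\bs z=\bs X\bs u+o(\sqrt n)=\bs X(\bar{\bs u}+\Phi\bs z)+o(\sqrt n),\qquad\text{so}\qquad\bs z=\bs K\bar{\bs u}+o(\sqrt n).
\]
By Lemma~\ref{lem:alg}, $\tau(\bs K_{ts})=0$. Lemma~\ref{lem:rep}(c) therefore gives \eqref{eq:Z}. It also shows that $Z_{1:t}$ has covariance $\tau(\bs K(\Delta-\Phi\Sigma\Phi^T)\bs K^T)$, which equals $\Sigma$ by Lemma~\ref{lem:alg}. This completes the induction, and Lemma~\ref{lem:rep}(a) proves the theorem. \qed

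\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:dep}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:dep}]
Take the layers as types. List first the products $\bs A_\ell\bs x^\ell$ of the forward pass, and then the products $\bs A_\ell^T\bs s_t^\ell$ and $\bs A_\ell\hat{\bs x}_t^\ell$ in the order in which the algorithm computes them. This specifies the matrices and the inputs in \eqref{eq:gen}. A chain of forward steps never gives a closed word. So the rows of $b$ for the forward steps vanish, and their outputs are the $\bs g^\ell$.

The inputs in layer $v$ are $\bs s_i^{v-1}$, $\hat{\bs x}_i^v$ and, for $v\le L$, the unknown vector $\bs x^v$. The modified algorithm subtracts all the terms prescribed by \eqref{eq:b} except the multiple of $\bs x^v$. Call the omitted coefficient $\mu_t^v$ for a product with $\bs A_v^T$, and $\nu_t^v$ for a product with $\bs A_{v-1}$, with $\nu_t^{L+1}=0$. The outputs of \eqref{eq:gen} are then $\bs x_t^v-\mu_t^v\bs x^v$ and $\bs r_t^{v-1}-\nu_t^v\bs x^v$. Since $\bs x^v$ is a function of $\bs g^{v-1}$ and $\bs E^v$, each input is a componentwise function of earlier outputs and of the side information in its layer. Theorem~\ref{thm:gen} applies.
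\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Split a word into maximal runs of the same index $\ell$, and write each run as an elementary factor plus a multiple of the identity. By induction on the number of runs, the word is a linear combination of alternating products and the identity. So (F) implies (F$'$), and $\tau$ vanishes on alternating products.

Apply Lemma~\ref{lem:free}(a) to the formal algebra of words, in which products with unmatched layers are zero. Take $\mathcal D$ to be the span of the empty words, and let $\mathsf E$ send a word $w$ to $\tau(w)$ times the empty word of its layer. The centered elements of the subalgebra generated by $\mathcal D,\bs A_\ell,\bs A_\ell^T$ are the linear combinations of elementary factors. Hence all cumulants involving two different indices $\ell$ vanish.

The remaining cumulants of length $2k$ are
\[
\kappa(\bs A_\ell,\bs A_\ell^T,\dots,\bs A_\ell,\bs A_\ell^T)=\kappa_{2k}^\ell,\qquad
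\kappa(\bs A_\ell^T,\bs A_\ell,\dots,\bs A_\ell^T,\bs A_\ell)=\delta_\ell\kappa_{2k}^\ell.
\]
Indeed, with these values, \eqref{eq:mc} for $(\bs A_\ell\bs A_\ell^T)^k$ is \eqref{eq:rect}. For $(\bs A_\ell^T\bs A_\ell)^k$ it is \eqref{eq:rect} multiplied by $\delta_\ell$, because rotating $\pi$ by one position gives a partition with $e(\pi)+1$ blocks of odd minimum.

Use the recursion from the previous proof. By \eqref{eq:gS}, the outputs of $\bs A_{v-1}$ and of $\bs A_v^T$ are uncorrelated in the limit. The regression \eqref{eq:res} thus splits into one regression on each of these two groups. For the entries of the general matrix $\Phi$ that join steps with the same index $\ell$, it is \eqref{eq:stein}, so we may take these entries from $\Psi^\ell$ and $\Phi^\ell$. The other entries appear in \eqref{eq:b} and \eqref{eq:gS} only with vanishing cumulants.

The surviving chains alternate between $\bs A_\ell$ and $\bs A_\ell^T$. Summing over chains of length $2j+2$ in \eqref{eq:b} gives the $j$-th terms of \eqref{eq:M}. So the extra Onsager terms and the $\nu_t^v$ vanish, $\mu_t^\ell=M_{t0}^{\beta,\ell}$, and the algorithm is ML-RI-GAMP. In \eqref{eq:gS}, consider two chains that start with $\bs A_\ell$ and have total length $2j+2$. Odd lengths $2i+1$ and $2(j-i)+1$ give the first inner sum of \eqref{eq:Sig}. Even lengths $2i+2$ and $2(j-i)$ give the second. Chains that start with $\bs A_\ell^T$ give \eqref{eq:Om} in the same way. Theorem~\ref{thm:gen}, applied to $t+1$ iterations, now yields \eqref{eq:conv}.

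It remains to justify the empirical coefficients of \cite{xu}. Suppose that the functions are Lipschitz, with derivatives that are almost surely continuous under the state evolution. Stein's lemma for the mollified functions and bounded convergence show that the mean derivatives solve \eqref{eq:stein}, also for singular covariances. The empirical coefficients of a step are polynomials in empirical cumulants and in averages of derivatives evaluated at earlier outputs. These converge by (A1) and by Theorem~\ref{thm:gen} for the earlier steps. Hence $\hat b\to b$, by induction over the steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
There are countably many words, so we may draw the side information independently of the whole sequence of weights and condition on that sequence. Fix a word $w=\bs B_k\cdots\bs B_1$ from layer $v$ to layer $v'$, and write $\bs\eta=\bs\eta^v$.

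Choose linear denoisers so that, in iteration $t\le k$, the vector multiplied by $\bs B_t$ is $\bs B_{t-1}\cdots\bs B_1\bs\eta$, and all other vectors multiplied in that iteration are zero. This is possible by induction on $t$. Indeed, $\bs B_t\cdots\bs B_1\bs\eta$ is the new iterate plus its Onsager terms. It is therefore a linear function of the iterates and the side information of its layer, all of which are available to the next denoiser. In particular, $w\bs\eta$ equals $c\bs\eta$ plus a linear combination of iterates, with $c=0$ if $v\ne v'$.

Put $\bs M=w-c\bs I$. By hypothesis, $\bs M\bs\eta\Wto\mathcal N(0,\sigma^2)$. Since everything is linear, $c$ and $\sigma$ depend only on $w$, the $\delta_\ell$ and the limiting spectra. They are the same for Gaussian and for Rademacher $\bs\eta$. The entries of $\bs M\bs\eta$ have bounded eighth moments, so in both cases $\E\langle(\bs M\bs\eta)^4\rangle\to3\sigma^4$. On the other hand,
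\[
\E\langle(\bs M\bs\eta)^4\rangle=\frac3{n_{v'}}\sum_i\Big(\sum_jM_{ij}^2\Big)^2+\frac{\E[\eta_1^4]-3}{n_{v'}}\sum_{i,j}M_{ij}^4.
\]
Subtracting the two cases shows that $w-c\bs I$ is flat.

To identify $c$, take independent rotationally invariant weights with the same limiting spectra. By Proposition~\ref{prop:ex}(b) they satisfy (F), and hence (F$'$) with a functional $\tau_0$ that vanishes on alternating products. By part (a), the argument just given applies to them with the same constant $c$. Since the identity is not flat, $c=\tau_0(w)$. Thus $w-\tau_0(w)\bs I$ is flat for the original weights and every word $w$. By linearity, every alternating product is flat.
\end{proof}

\subsection{Useful lemmas}

\begin{lemma}\label{lem:flat}
Let $\bs M$ have bounded operator norm and dimensions of order $n$.
(a) It is flat if and only if $\max_j|M_{ij}|\to0$ for typical $i$.
(b) Flat matrices form a linear space, and $\sum_{i,j}M_{ij}^4\le\|\bs M\|_{\rm op}^2\|\bs M\|_F^2$.
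(c) A flat square matrix has trace $o(n)$.
\end{lemma}

\begin{proof}
For (a), use $\max_jM_{ij}^4\le\sum_jM_{ij}^4\le\|\bs M\|_{\rm op}^2\max_jM_{ij}^2$ and Markov's inequality. For (b), use Minkowski's inequality and $|M_{ij}|\le\|\bs M\|_{\rm op}$. Part (c) follows from (a).
\end{proof}

\begin{lemma}[see \cite{janson}]\label{lem:chaos}
\begin{enumerate}[(a)]
\item For tensors of the same order $k$, $\E[\cI(h)\cI(h')]=\sum_{\pi\in S_k}\langle h,\pi h'\rangle$, where $\pi$ permutes the legs. For different orders the expectation is zero.
\item The product $\prod_r\cI(h^r)$ is the sum, over all diagrams, of $\cI$ applied to the contracted tensor. A diagram is a partial matching of the legs that never pairs two legs of the same $h^r$.
\item A polynomial $Y$ of degree at most $k$ in Gaussian variables satisfies $\|Y\|_{L^4}\le C_k\|Y\|_{L^2}$.
\item The $L^2$ space generated by a centered Gaussian family is the orthogonal sum, over $m\ge0$, of the closed spans of its Wick products of degree $m$.
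\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:free}
\begin{enumerate}[(a)]
\item Let $\mathsf E$ be a conditional expectation from a unital algebra onto a subalgebra $\mathcal D$, and let $\mathcal A_\ell\supset\mathcal D$ be subalgebras. Suppose that $\mathsf E(a_1\cdots a_k)=0$ whenever $a_j\in\mathcal A_{\ell_j}$, $\mathsf E(a_j)=0$ and $\ell_j\ne\ell_{j+1}$. Then all mixed $\mathcal D$-valued free cumulants of the $\mathcal A_\ell$ vanish.
\item Let $\bs O$ be an $n\times n$ Haar orthogonal matrix, independent of $\bs Y_1,\dots,\bs Y_{2m}$. Suppose that almost surely $\limsup\|\bs Y_j\|_{\rm op}\le C$ and $\tr\bs Y_j=o(n)$. Then almost surely $\tr(\bs Y_1\bs O\bs Y_2\bs O^T\cdots\bs Y_{2m-1}\bs O\bs Y_{2m}\bs O^T)=o(n)$.
\end{enumerate}
\end{lemma}

Part (a) is due to Speicher \cite{sp}. Part (b) is the asymptotic freeness of Haar orthogonal matrices \cite{cs}, applied along subsequences on which the joint moments of the $\bs Y_j$ converge, together with concentration of the Haar measure \cite{meckes}.

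\end{document}
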